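# Optimal Augmentation under Composite Treatments via a Single Pointwise Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

The PACE algorithm of Mondal, Majumder and Chaoji de-confounds a dataset by adding synthetic samples. Its main theorem gives the augmentation density that minimizes the KL divergence to the target. We solve this problem by integrating one pointwise inequality, which depends only on the sign of a logarithm. The proof uses no multipliers, variational calculus or optimality conditions. It covers every augmentation fraction, discrete and continuous treatments, and densities with zeros. Optimality, uniqueness and a sharp stability bound all come from the same line.

The theorem needs a correction: its printed formula is false in general, as we show with a three-valued treatment. We prove the correct formula, which is known from work on boosting generative models. We then determine exactly when the printed formula agrees with it, which includes all binary treatments.

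## 1 Introduction

In observational data, the treatment that an individual receives depends on that individual's covariates. When several treatments are applied together, they also depend on one another. PACE [7] weakens these dependences one treatment at a time. At each step it adds synthetic samples, so that the conditional law of one treatment moves toward its marginal.

The **optimal augmentation** problem asks where these samples should go. Its solution is Theorem 3.1 of [7], which that paper identifies as its key theoretical contribution. The difficulty is that augmentation can add mass but cannot remove it. The optimum may therefore lie on the boundary of the feasible set, which is infinite-dimensional for continuous treatments.

### 1.1 Related Work and Existing Gaps

Earlier arguments for this problem and its neighbors are of four kinds.

**Variational methods.** Appendix D of [7] gives an Euler–Lagrange derivation and a second derivation from the KKT conditions, with uniqueness from strict concavity. The KKT derivation reaches the correct thresholded form. It matches that form to the printed formula only when no truncation occurs.

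**Convex comparison.** The closest earlier work is AdaGAN [9]. Its Theorem 1 solves the same mixture problem for every differentiable $f$-divergence, and formula (5) below is theirs. The proof uses two auxiliary lemmas, one on the threshold and one comparing expectations of convex functions.

**Clipped likelihood ratios.** Solutions of this shape go back to Huber [4]. Several recent papers solve neighboring problems on finite alphabets. Long [6] treats Kelly betting without multipliers, by optimizing on a fixed support and then selecting the support greedily. Saha and Ramdas [8] project onto a total variation ball by checking that a likelihood ratio has expectation at most one under every feasible law. Berta, Cheng and Tomamichel [1] and Gour [3] find optimizers that do not depend on the divergence, under coordinate caps and total variation constraints respectively.

**Information projections.** Csiszár and Matúš [2] prove Pythagorean inequalities for reverse KL projections onto log-convex sets. Our inequality (4) has that form, with their coefficient $1$ replaced by $1/\lambda\ge1$.

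### 1.2 Our Approach and Contributions

We compare the excess cost of a competitor directly with its KL divergence from the proposed optimum. The comparison holds point by point, so the objective never has to be differentiated.

**Contributions.**

- We give a short, self-contained proof of the optimal augmentation theorem in its correct form, including uniqueness and stability (Theorem 3.1).
- We refute the printed formula of [7] (Section 3.1) and prove it in exactly the cases where it is true (Corollary 3.2).
- We extend optimality to every divergence that satisfies data processing, through an explicit Markov kernel (Proposition 3.3). This includes all the divergences treated in [9].

The optimizer is not new. Our contribution is the argument, which we have not seen elsewhere, together with the correction to [7].

## 2 Problem Setup

**One augmentation step.** Fix a treatment $T_k$ and a context $c=(x,t_{\mathrm{pa}(k)})$, consisting of the covariates and the parent treatments. If $m_j$ samples are added to $n_{j-1}$ existing ones, write

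$$
p=p(t_k),\qquad g=p(t_k\mid c),\qquad \alpha=\frac{m_j}{m_j+n_{j-1}},\qquad b=(1-\alpha)g .
$$

Drawing the new treatments from a density $h$ produces the mixture $q=b+\alpha h$.

**Assumptions.** We assume only that $0<\alpha\le1$ and that $p$ and $g$ are probability densities with respect to a common $\sigma$-finite measure. All integrals are taken against that measure. Densities that agree almost everywhere (a.e.) are identified.

**Objective.** The problem posed in [7, Eq. (5)] is

$$
\min_{h\ge0,\ \int h=1}\ \mathrm{KL}(p\,\|\,b+\alpha h). \tag{1}
$$

Call a probability density $q$ *feasible* if $q\ge b$. The map $h\mapsto b+\alpha h$ is a bijection from probability densities to feasible densities.

As usual, $\mathrm{KL}(u\|v)=\int u\log(u/v)$, where the integrand is $0$ if $u=0$ and $+\infty$ if $v=0<u$. The integrand is at least $u-v$, strictly so unless $u=v$. Hence its negative part is integrable, and

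$$
\mathrm{KL}(u\|v)\ge0,\quad\text{with equality only if }u=v\text{ a.e.} \tag{2}
$$

This is Gibbs' inequality, the only fact about KL that we need.

**The printed solution.** Let $\psi=p-b$ and $[z]_+=\max(z,0)$. Theorem 3.1 of [7] asserts that (1) is solved by

$$
\tilde h=\frac{[\psi]_+}{\int[\psi]_+}. \tag{3}
$$

## 3 Optimal Augmentation by Pointwise Comparison

### 3.1 Intuition of the Proposed Solution

A small example shows both the shape of the optimum and the failure of (3). Let a covariate take two values, with probabilities $1/5$ and $4/5$. Let the corresponding treatment laws be $(2,4,3)/9$ and $(9,8,1)/18$. Both are strictly positive, and the marginal is $p=(4,4,1)/9$.

Take $\alpha=1/2$ and the first covariate value. In units of $1/180$,

$$
p=(80,80,20),\qquad b=(20,40,30),\qquad \psi=(60,40,-10),
$$

and there are $90$ units to add. Formula (3) adds $(54,36,0)$ and gives $\tilde q=(74,76,30)$. Adding $(55,35,0)$ instead gives $q^*=(75,75,30)$, and

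$$
\mathrm{KL}(p\|\tilde q)-\mathrm{KL}(p\|q^*)=\frac49\log\frac{75^2}{74\cdot76}>0 .
$$

So (3) is not optimal. The better mixture is $\max(\tfrac{15}{16}p,\,b)$. It reaches total mass one by scaling the target before truncation, whereas (3) scales the gap afterwards.

### 3.2 Key Idea

Let $q^*=\max(\lambda p,b)$, with $\lambda$ chosen to give total mass one. Up to the factor $\lambda$, the excess cost of a feasible $q$ is the integral of $\log(q^*/q)$ against the weight $\lambda p$.

Now raise that weight from $\lambda p$ to $q^*$. The weight changes only where $q^*=b$. There $q^*\le q$, so the logarithm is nonpositive and the integral can only decrease. The new integral is $\mathrm{KL}(q^*\|q)$, which is nonnegative.

### 3.3 Optimal Augmentation Density

**Theorem 3.1** (Optimal Augmentation Density, Corrected)**.** *There is $\lambda\in(0,1]$ such that $q^*=\max(\lambda p,b)$ integrates to one. For any such $\lambda$, the value $\mathrm{KL}(p\|q^*)$ is finite, and every feasible $q$ satisfies*

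$$
\mathrm{KL}(p\|q)\ \ge\ \mathrm{KL}(p\|q^*)+\frac1\lambda\,\mathrm{KL}(q^*\|q). \tag{4}
$$

*Consequently, the unique solution of* (1) *is*

$$
h^*=\frac{[\lambda p-(1-\alpha)g]_+}{\alpha} \tag{5}
$$

*(proof in Appendix A).*

The coefficient $1/\lambda$ is sharp. In Section 3.1, the mixture $\tilde q$ attains equality in (4), because $\frac{16}{15}\cdot\frac{75}{180}=\frac49$.

**Corollary 3.2** (Exact Scope of the Printed Formula)**.** *The density $\tilde h$ in* (3) *solves* (1) *if and only if at least one of the following holds:*

1. *$\psi\ge0$ a.e.;*
2. *$b/p$ is a.e. constant on $\{\psi>0\}$.*

*In particular, $\tilde h$ is optimal for every binary treatment (proof in Appendix B).*

Every treatment component in the experiments of [7] is binary, so the correction does not change the augmentation density used there.

### 3.4 Use in the Sequential Procedure

**Varying the context.** Suppose $g$ is jointly measurable in $(t_k,c)$. Let $F_c(s)=\int\max(sp,b)$, and let $\lambda(c)$ be the least root of $F_c(s)=1$. Since $F_c$ is continuous and nondecreasing, $\{c:\lambda(c)\le s\}=\{c:F_c(s)\ge1\}$. Thus $\lambda$ is measurable and (5) defines a conditional density. Being optimal in each context, it also minimizes the average of (1) over any distribution of contexts.

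**Sampling.** The rejection sampler of [7] needs one change. Propose from $p$ and accept with probability $[1-b/(\lambda p)]_+$. The product of the proposal density and this probability is $\alpha h^*/\lambda$, so accepted draws follow $h^*$.

**Budget.** The minimum in (1) is zero exactly when $p$ is feasible. This means $m_j\ge(N-1)n_{j-1}$, where $N$ is the least constant with $g\le Np$ a.e. The budget in [7, Theorem 3.3] has $\sup p/g$ in place of $N$, and it does not rescue (3). In Section 3.1, $\sup p/g=2$ over both contexts, so the counterexample meets that budget.

### 3.5 Other Divergences

The observation of Section 3.2 also says that $q^*$ lies pointwise between $\lambda p$ and any feasible $q$. This makes the choice of divergence immaterial.

**Proposition 3.3** (One Optimum for All Divergences)**.** *For every feasible $q$, some Markov kernel maps $p$ to $p$ and $q$ to $q^*$. Hence $q^*$ minimizes both $D(p\|q)$ and $D(q\|p)$ over feasible $q$, for any $D$ that does not increase when one Markov kernel is applied to both arguments (proof in Appendix C).*

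Every $f$-divergence with $f$ convex has this data-processing property [5], whether or not $f$ is differentiable.

## 4 Comparison with Earlier Proofs

Each complete proof must produce the threshold $\lambda$. Table 1 lists the work that remains after that.

Table 1: Steps needed once the threshold is known.

| Argument | Steps |
|---|---|
| KKT [7] | Introduce a scalar multiplier and a multiplier function; differentiate; solve the slackness cases; invoke KKT sufficiency; use strict concavity for uniqueness |
| Convex comparison [9] | Prove a comparison lemma for convex functions of random variables; apply it to the mixture problem |
| Likelihood-ratio certificate, adapted from [8] | Prove $\int pq/q^*\le1$ for all feasible $q$; apply Jensen's inequality; use strict convexity for uniqueness |
| **This paper** | **Integrate one sign comparison; apply Gibbs' inequality** |

The certificate argument is the nearest in length, and the saving over it is modest. We omit the certificate and the separate uniqueness argument, and we obtain (4) at no extra cost. Strict convexity also determines $q$ only where $p>0$, whereas (4) determines it almost everywhere.

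Our observation that $q^*>\lambda p$ forces $q^*=b$ is the familiar complementary slackness condition. Here it is read off from the definition of a maximum, so no duality theorem is needed.

## 5 Conclusion

The KL-optimal mixture is the maximum of the retained data density and a scaled copy of the target. One pointwise comparison proves that it is optimal, unique and stable. The formula printed in [7] gives this optimum exactly in the two cases of Corollary 3.2.

**Limitations and future work.** Like the original theorem, our results concern population densities. We do not address density estimation, outcome imputation or the finite-sample generalization bound of [7]. The effect of estimating $\lambda(c)$ from data remains to be studied.

# APPENDIX

## A Derivation of Theorem 3.1

*Proof.* The function $F(s)=\int\max(sp,b)$ is 1-Lipschitz, and $F(0)=1-\alpha<1\le F(1)$. So $F(\lambda)=1$ for some $\lambda\in(0,1]$. For any such $\lambda$, the density $q^*$ is feasible, and $q^*\ge\lambda p$ gives $\mathrm{KL}(p\|q^*)\le\log(1/\lambda)<\infty$.

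Let $q$ be feasible. We may assume $\mathrm{KL}(p\|q)<\infty$. Then $q>0$ a.e. on $\{p>0\}\cup\{b>0\}=\{q^*>0\}$, and we work on this set. At each point, either $q^*=\lambda p$ or $\lambda p<q^*=b\le q$. In both cases,

$$
\lambda p\,\log\frac{q^*}{q}\ \ge\ q^*\log\frac{q^*}{q}.
$$

Integrating gives

$$
\lambda\big(\mathrm{KL}(p\|q)-\mathrm{KL}(p\|q^*)\big)\ \ge\ \mathrm{KL}(q^*\|q),
$$

which is (4). By (2), the right side is positive unless $q=q^*$ a.e. So $h^*=(q^*-b)/\alpha$ is the unique solution of (1), and this is (5). □

## B Derivation of Corollary 3.2

*Proof.* Let $A=\{\psi>0\}$ and $\theta=\alpha/\int[\psi]_+$. Since $\int\psi=\alpha>0$, the set $A$ has positive measure and $0<\theta\le1$. Moreover, $\theta=1$ exactly when condition 1 holds.

By Theorem 3.1, $\tilde h$ is optimal if and only if

$$
\theta\,[p-b]_+=[\lambda p-b]_+\quad\text{a.e., for some }\lambda\in(0,1]. \tag{6}
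$$

For the "if" direction, note that the left side integrates to $\alpha$, so (6) itself forces $\int\max(\lambda p,b)=1$.

Under condition 1, equation (6) holds with $\lambda=1$. Under condition 2, write $b=rp$ on $A$ with $0\le r<1$, and take $\lambda=r+\theta(1-r)\in(0,1]$. Both sides of (6) then equal $\theta(1-r)p$ on $A$ and vanish off $A$.

Conversely, suppose (6) holds and condition 1 fails, so that $\theta<1$. On $A$ the left side of (6) is positive, so $\theta(p-b)=\lambda p-b$ a.e. there. Thus $b/p=(\lambda-\theta)/(1-\theta)$ a.e. on $A$, which is condition 2.

For a binary treatment, $A$ contains either both values, giving condition 1, or exactly one, giving condition 2. □

## C Derivation of Proposition 3.3

*Proof.* At each point, either $q^*=\lambda p$ or $\lambda p<q^*\le q$. Put $w=(q-q^*)/(q-\lambda p)$ where $q\ne\lambda p$, and $w=0$ elsewhere. Then $0\le w\le1$ and

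$$
q^*=(1-w)\,q+\lambda\,wp .
$$

Integrating gives $\int wq=\lambda\int wp$. If $\int wp=0$, then $wp=wq=0$ a.e. In that case $q=q^*$, and the identity kernel works.

Otherwise, use the kernel that keeps its input $t$ with probability $1-w(t)$, and with probability $w(t)$ replaces it by a draw from the density $wp/\int wp$. This kernel maps a density $u$ to

$$
(1-w)\,u+\frac{\int wu}{\int wp}\,wp .
$$

The result is $p$ when $u=p$, and $q^*$ when $u=q$. The assumed property of $D$ now gives $D(p\|q^*)\le D(p\|q)$ and $D(q^*\|p)\le D(q\|p)$. □
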